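# On the Banach spaces in which subdifferentiation commutes with conditional expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite continuous convex integrands on a real Banach space $X$, we prove that subdifferentiation commutes with conditional expectation over every complete probability space if and only if $X$ contains no isomorphic copy of $\ell_1(\omega_2)$. The expectation of a multifunction is taken with a weak\* closure, which cannot in general be omitted. The same condition on $X$ characterizes the existence of measurable selections for scalarly measurable multifunctions with weak\* compact convex values. For $X=L^\infty[0,1]$, the interchange over all complete probability spaces is equivalent to the continuum hypothesis, and over Lebesgue measure alone it is independent of ZFC.

---

This paper concerns the passage of a subdifferential through a conditional expectation when the decision variable ranges over an arbitrary real Banach space $X$. Our aim is to identify the spaces in which this passage is always legitimate.

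Let $(\Omega,\mathcal A,P)$ be a probability space, always assumed complete, and let $\mathcal G$ be a sub-$\sigma$-field of $\mathcal A$. By an *integrand* we mean a function $f:\Omega\times X\to\mathbb R$ that is convex and continuous in $x$ for each $\omega$, and measurable in $\omega$ for each $x$. A map $v:\Omega\to X^*$ is *measurable* if $\langle v(\cdot),y\rangle$ is measurable for each $y\in X$. A multifunction $\Gamma$ with nonempty weak\* compact convex values in $X^*$ is *measurable* if its support function
$$h(\omega,y)=\max\{\langle u,y\rangle\mid u\in\Gamma(\omega)\}$$
is an integrand. A *selection* of $\Gamma$ is a measurable $v$ with $v(\omega)\in\Gamma(\omega)$ a.s.

Let $x:\Omega\to X$ be a pointwise limit of $\mathcal G$-measurable simple functions, and suppose that
$$f(\cdot,x(\cdot)+y)\ \text{ is summable for every } y\in X. \tag{1}$$
Let $\mathcal L$ be the space of bounded linear operators from $X$ to $L^1(\mathcal G)$, with the topology of pointwise weak convergence. A selection $v$ of $\partial f(\cdot,x(\cdot))$ defines a linear map $E^{\mathcal G}v:y\mapsto E^{\mathcal G}\langle v,y\rangle$, which belongs to $\mathcal L$ by (1) and the closed graph theorem. Put
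$$\partial E^{\mathcal G}f(x)=\{U\in\mathcal L\mid Uy\le E^{\mathcal G}[f(\cdot,x+y)-f(\cdot,x)]\ \text{ for all } y\in X\}, \tag{2}$$
$$E^{\mathcal G}\partial f(x)=\operatorname{cl}\{E^{\mathcal G}v\mid v \text{ is a selection of }\partial f(\cdot,x(\cdot))\}. \tag{3}$$
Including a closure in (3) follows Rockafellar and Wets [21]. The formula in question is
$$\partial E^{\mathcal G}f(x)=E^{\mathcal G}\partial f(x). \tag{4}$$
For trivial $\mathcal G$ we have $\mathcal L=X^*$ with its weak\* topology, and (4) reads
$$\partial Ef(x)=\operatorname{cl}\{Ev\mid v\text{ measurable},\ v(\omega)\in\partial f(\omega,x)\text{ a.s.}\}. \tag{5}$$

For separable $X$, formula (5) goes back to Strassen [22] and to Ioffe and Tikhomirov [14]. For the conditional formula see Bismut [4] and Castaing and Valadier [9]. In $\mathbb R^n$, Rockafellar and Wets [21] extended it, under summability and continuity assumptions, to extended-real-valued integrands whose closed effective domain is $\mathcal G$-measurable. Separability is still assumed in recent extensions such as [20]. It fails, however, for $L^\infty$, the usual space of decision rules.

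Two kinds of result are available without separability. The first kind either modifies $f$ by a lifting or lets the exceptional null set depend on the test vector $y$; see Levin [16], Neumann [18], and the "almost selectors" of Cascales, Kadets and Rodríguez [8]. The objects so obtained need not be subgradients of any $f(\omega,\cdot)$. For instance, let $X$ be the Hilbert space with orthonormal basis $(e_\omega)_{\omega\in[0,1]}$, let $P$ be Lebesgue measure, and let $f(\omega,x)=\langle e_\omega,x\rangle$. Then $0$ satisfies each subgradient inequality almost surely, although $\partial f(\omega,x)=\{e_\omega\}$.

The second kind gives true selections under extra hypotheses on the space or on the values. The principal result, which covers reflexive $X$, is that of Cascales, Kadets and Rodríguez for weakly compact values [6, 7]; see also [8]. To our knowledge, the spaces in which true selections always exist have not been identified.

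We show that there is exactly one obstruction. Say that $X$ *contains* $\ell_1(\kappa)$ if it has a subspace isomorphic to the space of absolutely summable families indexed by the cardinal $\kappa$. As usual, $\kappa^+$ is the successor of $\kappa$, $\omega_2=\omega_1^+$, and $\mathfrak c$ is the cardinality of the continuum.

**THEOREM.** *For a real Banach space $X$ the following are equivalent.*

(a) *$X$ does not contain $\ell_1(\omega_2)$.*

(b) *On every complete probability space, every measurable multifunction with nonempty weak\* compact convex values in $X^*$ has a selection.*

(c) *On every complete probability space, (4) holds for every $\mathcal G$ and all integrands $f$ and maps $x$ satisfying (1).*

(d) *On every complete probability space, (5) holds at $x=0$ for every integrand that is sublinear and Lipschitz in $x$, with a constant independent of $\omega$.*

No axioms beyond ZFC are used. Condition (a) holds, for example, in Asplund spaces, in weakly compactly generated spaces, and in spaces of density at most $\omega_1$.

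The selection is built by running the Hahn–Banach construction with a coin toss at each step. Either the freedom of choice is eventually exhausted, or the coins produce a copy of $\ell_1(\omega_2)$. A related alternative for measures on Boolean algebras appears in Borodulin-Nadzieja [5], and the extraction of $\ell_1(\kappa)$ from independent signs is an idea of Haydon [13] and Argyros [2]. The cardinal $\omega_2$ is also the one that occurs in Losert's counterexample to the strong lifting problem [17]. Our counterexample uses a labelling of pairs of ordinals that goes back to Erdős and Kakutani [11].

Two classical facts will be needed.

*Kantorovich's extension theorem* [1]. Let $\mu$ be a probability measure and $p:X\to\mathbb R$ a sublinear function. A linear map $T$ from a subspace of $X$ into $L^\infty(\mu)$ with $Ty\le p(y)$ extends linearly to $X$ with the same bound.

*Fodor's lemma* [15]. Let $\lambda\ge\omega_2$ be a regular cardinal, and let $\beta(\alpha)<\alpha$ be given for each $\alpha<\lambda$ of cofinality $\omega_1$. Then $\beta(\cdot)$ is constant on a set of cardinality $\lambda$.

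*Proof of the Theorem.* We first show that (b) implies (c), on any fixed probability space. The support function of $\Gamma(\omega)=\partial f(\omega,x(\omega))$ is the decreasing limit
$$h(\omega,y)=\lim_n n\,[f(\omega,x(\omega)+y/n)-f(\omega,x(\omega))].$$
It is measurable, and summable by (1). The set (2) is closed and contains every $E^{\mathcal G}v$, so it contains (3).

Conversely, let $U$ belong to (2). By monotone convergence, $Uy\le E^{\mathcal G}h(\cdot,y)$ for all $y$. Every continuous linear functional on $\mathcal L$ has the form
$$\Lambda(V)=\sum_{j=1}^m E[g_j\,Vy_j],\qquad g_j\in L^\infty(\mathcal G),\ y_j\in X.$$
Since (3) is closed and convex, it suffices to find a selection $v$ with $\Lambda(E^{\mathcal G}v)\ge\Lambda(U)$.

Put $z=\sum_j g_jy_j$. Then
$$\Lambda(U)\le Eh(\cdot,z(\cdot)). \tag{6}$$
For simple $g_j$ this follows by splitting $\Omega$ according to their values, and the general case follows by uniform approximation. The face of $\Gamma(\omega)$ on which $\langle\cdot,z(\omega)\rangle$ is maximal has support function
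$$\lim_n\,[h(\omega,nz(\omega)+y)-h(\omega,nz(\omega))],$$
so it is a measurable multifunction. For any selection $v$ of it, $\Lambda(E^{\mathcal G}v)$ equals the right side of (6). This proves (c).

Clearly (c) implies (d). The remaining implications follow from the next two propositions. Proposition 1 with $\kappa=\omega_1$ shows that (a) implies (b). If (a) fails, apply Proposition 2 to $\Omega=\omega_1$ with the countable–cocountable probability, splitting $\Omega$ into three uncountable sets. The right side of (5) is then empty. The left side is not, because $Ef$ is convex and continuous. Thus (d) fails. ∎

**PROPOSITION 1.** *Let $\kappa$ be an uncountable cardinal such that every union of fewer than $\kappa$ null sets of $P$ is null. If $X$ does not contain $\ell_1(\kappa^+)$, then every measurable multifunction $\Gamma$ with nonempty weak\* compact convex values in $X^*$ has a selection.*

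*Proof.* Let $h$ be the support function of $\Gamma$. The essential supremum $k$ of the functions $h(\cdot,x)$, $\|x\|\le1$, is the supremum of countably many of them, so it may be taken finite and nonnegative. Dividing $\Gamma$ by $1+k$, we may suppose that
$$|h(\cdot,x)|\le\|x\|\ \text{ a.s., for each } x\in X. \tag{7}$$

Let $R=\{-1,1\}^{\kappa^+}$, and let $\nu$ be the product measure under which the coordinates $r_\alpha$ are independent fair signs. For $\alpha\le\kappa^+$, let $\mathcal F_\alpha$ be the $\sigma$-field on $\Omega\times R$ generated by $\mathcal A$ and the $r_\beta$ with $\beta<\alpha$. Each $\mathcal F_\alpha$-measurable real function involves only countably many of these signs. On $\Omega\times R$ we use the measure $P\otimes\nu$.

Call $(Y,T)$ *admissible* if $Y$ is a linear subspace of $X$, $T$ is a linear map from $Y$ to the bounded $\mathcal F_{\kappa^+}$-measurable functions (not their equivalence classes), and $Ty\le h(\cdot,y)$ a.s. for each $y\in Y$. For $x\in X$ put
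$$\overline Tx=\operatorname*{ess\,inf}_{y\in Y}\,[h(\cdot,y+x)-Ty],\qquad \underline Tx=\operatorname*{ess\,sup}_{y\in Y}\,[Ty-h(\cdot,y-x)]. \tag{8}$$
For $y,y'\in Y$ we have $Ty+Ty'\le h(\cdot,y+x)+h(\cdot,y'-x)$ a.s. Together with the choice $y=0$ in (8), this gives
$$-\|x\|\le\underline Tx\le\overline Tx\le\|x\|\quad\text{a.s.}$$
Call the pair *rigid* if $\underline Tx=\overline Tx$ a.s. for every $x\in X$. It is enough to establish two claims.

(A) *There is a rigid admissible pair in which $Y$ is spanned by at most $\kappa$ vectors.*

(B) *For any such pair, $\Gamma$ has a selection $v$ such that, for each $x\in X$,*
$$\langle v(\omega),x\rangle=\int\overline Tx(\omega,r)\,\nu(dr)\quad\text{a.s.} \tag{9}$$

To prove (A), we choose unit vectors $x_\alpha$ by transfinite recursion. At stage $\alpha$ we have an admissible pair $(Y_\alpha,T)$, where $Y_\alpha=\operatorname{span}\{x_\beta\mid\beta<\alpha\}$ and every $Ty$ is $\mathcal F_\alpha$-measurable. We start with $Y_0=\{0\}$ and take unions at limit stages.

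If $(Y_\alpha,T)$ is rigid, stop. Otherwise choose a unit vector $x_\alpha$ for which $\underline Tx_\alpha<\overline Tx_\alpha$ with positive probability. It does not lie in $Y_\alpha$, since for $x\in Y_\alpha$ both quantities in (8) equal $Tx$. Using $\mathcal F_\alpha$-measurable versions with values in $[-1,1]$, set
$$m_\alpha=\tfrac12(\overline Tx_\alpha+\underline Tx_\alpha),\qquad d_\alpha=\tfrac12(\overline Tx_\alpha-\underline Tx_\alpha),\qquad Tx_\alpha=m_\alpha+r_\alpha d_\alpha ,$$
and extend $T$ linearly. By (8), $T(y\pm x_\alpha)\le h(\cdot,y\pm x_\alpha)$ a.s. for each $y\in Y_\alpha$. By positive homogeneity, the extended pair is admissible.

If the recursion stops at some $\alpha<\kappa^+$, then (A) holds. Suppose it does not. When $\alpha$ has cofinality $\omega_1$, the countably many indices involved in $m_\alpha$ and $d_\alpha$ are bounded below $\alpha$. Both functions are therefore $\mathcal F_{\beta(\alpha)}$-measurable for some $\beta(\alpha)<\alpha$. Also $Ed_\alpha>0$. By Fodor's lemma and the regularity of $\kappa^+$, there are a set $H$ of cardinality $\kappa^+$, an ordinal $\beta$ and a number $c>0$ such that
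$$\beta(\alpha)=\beta\quad\text{and}\quad Ed_\alpha\ge c\qquad\text{for all }\alpha\in H.$$

Consider a finite combination $z=\sum a_\alpha x_\alpha$ with indices in $H$. Admissibility gives
$$-h(\cdot,-z)\le\sum a_\alpha m_\alpha+\sum a_\alpha r_\alpha d_\alpha\le h(\cdot,z)\quad\text{a.s.}$$
Everything here except the displayed signs $r_\alpha$ is $\mathcal F_\beta$-measurable. These signs are independent of $\mathcal F_\beta$ and take each pattern of values with positive probability. The inequalities thus remain true a.s. when the $r_\alpha$ are replaced by any fixed signs. Use the signs of the $a_\alpha$ in the right inequality and their opposites in the left. This yields
$$2\sum|a_\alpha|\,d_\alpha\le h(\cdot,z)+h(\cdot,-z)\quad\text{a.s.} \tag{10}$$
Taking expectations and using (7), we obtain
$$c\sum|a_\alpha|\le\Big\|\sum a_\alpha x_\alpha\Big\|\le\sum|a_\alpha| .$$
So $X$ contains $\ell_1(\kappa^+)$, contrary to hypothesis. This proves (A).

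To prove (B), list a spanning family of $Y$ as $(y_\xi)_{\xi<\kappa}$, allowing repetitions. For $\xi\le\kappa$ let $Z_\xi=\operatorname{span}\{y_\eta\mid\eta<\xi\}$. Say that $\omega$ is *$\xi$-good* if
$$Ty(\omega,\cdot)\le h(\omega,y)\quad\nu\text{-a.s., for each } y\in Z_\xi.$$
By linearity of $T$ and continuity of $h(\omega,\cdot)$, it suffices to test rational combinations of the $y_\eta$. For $\xi<\kappa$ there are fewer than $\kappa$ of these. Fubini's theorem and the hypothesis on null sets show that, for each fixed $\xi<\kappa$, almost every $\omega$ is $\xi$-good.

Every $\omega$ is $0$-good, and $Z_\xi=\bigcup_{\eta<\xi}Z_\eta$ at limit ordinals. Hence there is a largest $\xi(\omega)\le\kappa$ for which $\omega$ is good. By Kantorovich's theorem, the map $y\mapsto Ty(\omega,\cdot)$ on $Z_{\xi(\omega)}$ has a linear extension $T_\omega:X\to L^\infty(\nu)$ with $T_\omega x\le h(\omega,x)$. Choose one arbitrarily for each $\omega$, and define
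$$\langle v(\omega),x\rangle=\int T_\omega x\,d\nu .$$
This linear functional is dominated by $h(\omega,\cdot)$, so $v(\omega)\in\Gamma(\omega)$ for every $\omega$.

It remains to check measurability. Fix $x\in X$. There is a sequence $(z_n)$ in $Y$ along which both essential bounds in (8) are realized. For almost every $\omega$, all the $z_n$ lie in $Z_{\xi(\omega)}$, and then
$$Tz_n(\omega,\cdot)-h(\omega,z_n-x)\le T_\omega x\le h(\omega,z_n+x)-Tz_n(\omega,\cdot)\quad\nu\text{-a.s.}$$
for all $n$. By rigidity and Fubini's theorem, $T_\omega x=\overline Tx(\omega,\cdot)$ $\nu$-a.s. for almost every $\omega$. This gives (9). Since $P$ is complete, $v$ is measurable. ∎

**PROPOSITION 2.** *Suppose that $\Omega$ contains disjoint sets $W_0,W_1,W_2$, each meeting every event of positive probability. Suppose that their union $W$ has infinite cardinality $\kappa$, and that all subsets of $W$ of smaller cardinality are null. If $X$ contains $\ell_1(\kappa^+)$, then there is an integrand $f$, sublinear and uniformly Lipschitz in $x$, such that $\partial f(\cdot,0)$ has no selection.*

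*Proof.* Enumerate $W$ without repetition as $(w_\xi)_{\xi<\kappa}$. For each $\delta<\kappa^+$ choose an injection $\rho_\delta:\delta\to\kappa$. To each point of $W$ attach a set of pairs,
$$\Pi(w_\xi)=\{\{\gamma,\delta\}\mid\gamma<\delta<\kappa^+,\ \rho_\delta(\gamma)\ge\xi\}.$$
These sets have two properties:

(i) a given pair belongs to $\Pi(\omega)$ only for a null set of $\omega\in W$;

(ii) for each $\omega\in W$, every $H\subset\kappa^+$ of cardinality $\kappa^+$ contains a pair from $\Pi(\omega)$.

The set in (i) has cardinality less than $\kappa$. For (ii), take $\delta\in H$ with $\kappa$ predecessors in $H$; the injection $\rho_\delta$ cannot send them all below a given $\xi<\kappa$.

Let $\mu$ be the uniform product measure on $S=\{0,1,2\}^{\kappa^+}$. Let $(b_{\gamma i})$, for $\gamma<\kappa^+$ and $i=0,1,2$, be a family in $X$ equivalent to the unit vector basis of $\ell_1(\kappa^+)$. Sending $b_{\gamma i}$ to the indicator of $\{s\mid s_\gamma=i\}$ defines a bounded operator on the span of this family. By Kantorovich's theorem, it extends to a bounded operator $Q:X\to L^\infty(\mu)$.

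For a finite set $F$ of pairs, let $S(F,i)$ be the set of $s\in S$ such that every pair in $F$ has a member $\gamma$ with $s_\gamma=i$. This set has positive measure. Define
$$f(\omega,x)=\inf_{F\subset\Pi(\omega)\text{ finite}}\ \operatorname*{ess\,sup}_{S(F,i)}Qx\qquad\text{for }\omega\in W_i, \tag{11}$$
and $f(\omega,x)=\operatorname{ess\,sup}_SQx$ for $\omega\notin W$. The infimum in (11) is the limit of a decreasing net of sublinear functions, each bounded in absolute value by $\|Q\|\|x\|$. So $f(\omega,\cdot)$ is sublinear and $\|Q\|$-Lipschitz.

Fix $x$. A version of $Qx$ depends only on a countable set $J$ of coordinates. By (i), outside a null set of $\omega$, no pair of $\Pi(\omega)$ is contained in $J$. For such $\omega$ and finite $F\subset\Pi(\omega)$, the set $S(F,i)$ contains the event
$$\{s\mid s_\gamma=i\text{ for all }\gamma\in(\textstyle\bigcup F)\setminus J\},$$
which has positive measure and is independent of $Qx$. Consequently
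$$f(\cdot,x)=\operatorname*{ess\,sup}_SQx\quad\text{a.s.} \tag{12}$$
In particular, $f$ is an integrand.

Suppose that $v$ is measurable and $v(\omega)\in\partial f(\omega,0)$ on an event $\Omega'$ of probability one. On $\Omega'$ we have, for every $\gamma$,
$$\sum_i\langle v(\omega),b_{\gamma i}\rangle\le f\Big(\omega,\sum_ib_{\gamma i}\Big)=1 .$$
So for some $i$, the event $\Omega'\cap\{\langle v,b_{\gamma i}\rangle\le\frac13\}$ has positive probability. It contains a point $\omega_\gamma\in W_i$.

Since $|W|=\kappa$, a single point $\omega$ occurs as $\omega_\gamma$ for $\kappa^+$ indices $\gamma$. These indices share the same $i$, because the $W_i$ are disjoint. By (ii), two of them form a pair $\{\gamma,\delta\}\in\Pi(\omega)$. Taking $F$ in (11) to consist of this pair, we find
$$-\tfrac23\le\langle v(\omega),-b_{\gamma i}-b_{\delta i}\rangle\le f(\omega,-b_{\gamma i}-b_{\delta i})\le-1,$$
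a contradiction. ∎

The Theorem also yields a version of the Corollary in [21], where infinite values are allowed and the closed effective domain is constant.

**COROLLARY 1.** *Suppose that $X$ does not contain $\ell_1(\omega_2)$, and let $O\subset X$ be nonempty, open and convex. Let $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ be measurable in $\omega$ and convex in $x$. Assume that each $f(\omega,\cdot)$ is finite and continuous on $O$ and is $+\infty$ outside $\operatorname{cl}O$, and that $f(\cdot,y)$ is summable for $y\in O$. Then (5) holds at every $x$ for which $f(\cdot,x)$ is summable, with $v$ restricted to maps for which all $\langle v,y\rangle$ are summable.*

*Proof.* Let $A$ be the right side of (5) and $\sigma$ its support function. Clearly $A\subset\partial Ef(x)$. Given $u\in\partial Ef(x)$, we must show that $u\le\sigma$ on $X$.

Let $C=\{t(y-x)\mid t>0,\ y\in O\}$, an open convex cone. For $d\in C$ let $p(\omega,d)$ be the derivative of $f(\omega,\cdot)$ at $x$ in the direction $d$. Monotone convergence gives $Ep(\cdot,d)\ge\langle u,d\rangle$, so $p(\cdot,d)$ is summable. Fix $e\in C$. Outside one null set, the convex function $p(\omega,\cdot)$ is finite at $e$ and locally bounded above on $C$, hence finite and continuous on $C$.

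For $d\in C$, the multifunction $\partial p(\cdot,d)$ is therefore measurable with summable support function, and it has a selection $v$. By homogeneity, $\langle v,d\rangle=p(\cdot,d)$ and $v(\omega)\le p(\omega,\cdot)$ on $C$, a.s. Thus $v(\omega)$ satisfies the subgradient inequality for $f(\omega,\cdot)$ at $x$ on $O$, and by convexity on $\operatorname{cl}O$. So $Ev\in A$ and $\sigma(d)\ge\langle u,d\rangle$.

For $d\in\operatorname{cl}C$ and $t>0$ we get $\langle u,d+te\rangle\le\sigma(d)+t\sigma(e)$. Since $\sigma(e)<\infty$, we may let $t\to0$. Finally, if $d\notin\operatorname{cl}C$, some $n\in X^*$ is nonpositive on $C$ and positive at $d$. Positive multiples of $n$ can be added to any selection, so $\sigma(d)=+\infty$. ∎

We return to finite integrands and ask when the closure is needed.

**COROLLARY 2.** *Let $\kappa$ be an uncountable cardinal such that unions of fewer than $\kappa$ null sets are null; $\kappa=\omega_1$ always qualifies. If $X$ has density at most $\kappa$, or is weakly compactly generated, then under (1) formula (4) holds with the closure omitted from (3).*

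*Proof.* Neither kind of space contains $\ell_1(\kappa^+)$ (see [12] for the facts used about weakly compactly generated spaces), so (4) holds. Let $h$ be the support function of $\Gamma=\partial f(\cdot,x(\cdot))$. Let $\mathcal K$ be the set of linear maps $T:X\to L^1(\mathcal A)$ with $Ty\le h(\cdot,y)$ for all $y$. Order intervals of $L^1$ are weakly compact, so $\mathcal K$ is compact for pointwise weak convergence. Its image under $E^{\mathcal G}$ is therefore closed and contains (3). It suffices to show that each $T\in\mathcal K$ has the form $Ty=\langle v,y\rangle$ for a selection $v$. For this we may assume (7).

In the first case, restrict $T$ to a dense subspace $Y$ spanned by at most $\kappa$ vectors, choosing bounded versions on an algebraic basis. This gives an admissible pair that does not involve the signs. For $z\in X$ and $y\in Y$,
$$Ty-\|z-y\|\le\underline Tz\le Tz\le\overline Tz\le Ty+\|z-y\|\quad\text{a.s.}$$
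So the pair is rigid, and (9) provides $v$.

Next let $X$ be reflexive. By the Radon–Nikodým property [10], each $T\in\mathcal K$ is represented by a strongly measurable $w_T:\Omega\to X^*$ of norm at most one. Write $w_v$ for the representative of the operator defined by a selection $v$. Formula (4), applied to $h$ at $0$ with $\mathcal G=\mathcal A$, puts $w_T$ in the weak closure of the bounded convex set $\{w_v\}$ in $L^2(P;X^*)$, and so in its norm closure. Hence there are selections $v_n$ with $w_{v_n}\to w_T$ a.s. For each $y$ we then have $\langle v_n,y\rangle\to Ty$ a.s. Take $v(\omega)$ to be a weak\* cluster point of $(v_n(\omega))$.

Finally, a weakly compactly generated $X$ admits a bounded operator $j$ with dense range from a reflexive space into $X$. Apply the preceding case to $j^*\Gamma$ and $Tj$. This gives $v(\omega)\in\Gamma(\omega)$ with $\langle v,y\rangle=Ty$ a.s. for each $y$ in the range of $j$, and by continuity for each $y\in X$. ∎

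The closure cannot be omitted in the Theorem itself. Let $X=C(K)$ with $K=[0,\omega_1]\times[0,\omega_2]$. This is an Asplund space, so it satisfies (a). The set $D=[0,\omega_1)\times[0,\omega_2)$ is dense in $K$, and each countable subset of $D$ has an upper bound in $D$ for the coordinatewise order. On $\Omega=D\times D$, give probability one to every set containing some
$$\Omega_r=\{(p,q)\mid p\ge r\text{ or }q\ge r\},\qquad r\in D,$$
and probability zero to the complements of these sets. Put
$$f((p,q),x)=\max\{x(s)\mid s\le p\text{ or }s\le q\}.$$
Then $f(\cdot,x)=\max_Kx$ a.s., so $\partial Ef(0)$ contains the unit mass at $(\omega_1,\omega_2)$. The set $\partial f((p,q),0)$ consists of the probability measures on the union of the two rectangles below $p$ and $q$.

Suppose that unit mass were $Ev$ for a selection $v$. For each $\alpha<\omega_1$, the measure $v(\omega)$ would be carried by $\{s_1>\alpha\}$ for all $\omega$ in some $\Omega_{p(\alpha)}$. For each $\beta<\omega_2$, it would be carried by $\{s_2>\beta\}$ for all $\omega$ in some $\Omega_{q(\beta)}$. Choose $\beta$ bounding the second coordinates of all the $p(\alpha)$, and then let $\alpha$ be the first coordinate of $q(\beta)$. At $\omega=(p(\alpha),q(\beta))$, the set $\{s_1>\alpha,\ s_2>\beta\}$ misses both rectangles, a contradiction.

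The failure of (5) is not confined to unusual probability spaces. Let $\operatorname{add}\mathcal N$ be the least number of Lebesgue null sets whose union is not null, and $\operatorname{non}\mathcal N$ the least cardinality of a set that is not null. Then $\omega_1\le\operatorname{add}\mathcal N\le\operatorname{non}\mathcal N\le\mathfrak c$.

**COROLLARY 3.** *Let $P$ be Lebesgue measure on $[0,1]$. If $X$ does not contain $\ell_1((\operatorname{add}\mathcal N)^+)$, then (4) holds whenever (1) does. If $X$ contains $\ell_1((\operatorname{non}\mathcal N)^+)$, and in particular if it contains $\ell_1(\mathfrak c^+)$, then (5) fails for a sublinear, uniformly Lipschitz integrand.*

*Proof.* The first assertion follows from Proposition 1 and the first part of the proof of the Theorem.

For the second, work modulo $1$ and take a non-null set $A$ of cardinality $\kappa=\operatorname{non}\mathcal N$. Countably many translates of a Vitali set cover the circle, so we may assume that the rational translates of $A$ are pairwise disjoint. Let $D_0,D_1,D_2$ be disjoint dense sets of rationals, and put $W_i=A+D_i$. If $B$ has positive measure, then $B-D_i$ has full measure and meets $A$. So $B$ meets $W_i$, and Proposition 2 applies. ∎

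## Application

Consider the stochastic optimization problem
$$\text{minimize}\quad Ef(\cdot,x)\quad\text{over } x\in X, \tag{13}$$
where $f$ is an integrand and each $f(\cdot,x)$ is summable. Here $x$ is chosen before $\omega$ is observed, and $f$ may include the cost of later recourse.

A *price system* for $\bar x$ is a measurable $v$ with $Ev=0$ such that $\bar x$ almost surely minimizes
$$f(\omega,\cdot)-\langle v(\omega),\cdot\rangle .$$
Such a $v$ certifies that $\bar x$ is optimal and decomposes (13) into deterministic problems, one for each $\omega$. It is often called a shadow price of information; see [19]. By Corollary 2, every optimal solution has a price system when $X$ is weakly compactly generated or has density at most $\omega_1$. For bounded controls and for measures the answer is different.

**COROLLARY 4.** *Let $X$ be $L^\infty[0,1]$, $\ell_\infty$, or the space of finite signed Borel measures on $[0,1]$. The following are equivalent:*

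(i) *the continuum hypothesis;*

(ii) *on every complete probability space, (4) holds whenever (1) does;*

(iii) *on every complete probability space, every optimal solution of every problem (13) has a price system.*

*When restricted to Lebesgue measure on $[0,1]$, statements (ii) and (iii) are true if $\operatorname{add}\mathcal N=\mathfrak c$ and false if $\operatorname{non}\mathcal N<\mathfrak c$. They are therefore independent of ZFC, provided ZFC is consistent.*

*Proof.* Each of these spaces has cardinality $\mathfrak c$ and contains $\ell_1(\mathfrak c)$. For measures, use the point masses. For $\ell_\infty$, and hence for $L^\infty[0,1]$, use the $\pm1$-valued functions associated with an independent family of $\mathfrak c$ subsets of $\mathbb N$.

If $\mathfrak c=\omega_1$, Corollary 2 gives (ii) and (iii). If $\mathfrak c\ge\omega_2$, let $f$ be the integrand of Proposition 2 on $\Omega=\omega_1$. It violates (ii). By (12), the integrand $f(\omega,x)-\int Qx\,d\mu$ has its expectation minimized at $0$. A price system for this solution would differ by a constant from a selection of $\partial f(\cdot,0)$, so (iii) fails too.

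For Lebesgue measure, argue in the same way, using Corollary 2 with $\kappa=\mathfrak c$ and the sets $W_i$ from Corollary 3. Martin's axiom implies $\operatorname{add}\mathcal N=\mathfrak c$, while $\operatorname{non}\mathcal N=\omega_1<\mathfrak c$ in the random real model [3]. ∎

*Remark.* The Theorem concerns integrands that are measurable in $\omega$ for each fixed $x$. Requiring joint measurability does not remove the independence in Corollary 4. If $\operatorname{non}\mathcal N=\omega_1$, the exceptional set in (12) is countable, so the counterexample on $[0,1]$ has the form
$$f(\omega,x)=a_0(x)+\sum_{k\ge1}a_k(x)\,\mathbf 1_{\{\omega=t_k(x)\}}$$
with distinct points $t_k(x)$. Every open cover of a metric space has a $\sigma$-discrete open refinement. Hence $X$ can be partitioned into sets of arbitrarily small diameter, all unions of which are Borel. Replacing $x$ by a fixed representative of its piece makes the $a_k$ and $t_k$ Borel. Thus $f$ is a uniform limit of jointly measurable functions.

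Two questions are not settled here: the exact threshold for Lebesgue measure when $\operatorname{add}\mathcal N<\operatorname{non}\mathcal N$, and a description of all spaces in which the closure can be omitted from (3).
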